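# Sharp Bounds on the Cost of Exchanging a Norm Penalty and a Norm Constraint in Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized and the norm-constrained support vector machine are usually called equivalent, but the correspondence between their parameters depends on the sample. We determine the worst-case increase in expected hinge risk when one form is replaced by the other. The new parameter may depend on the distribution but not on the sample. Consider machines without offset, kernels bounded by one, and a sufficiently large sample size $m$. Replacing a penalty $\lambda\le1/160$ by the best radius costs $\Theta(\min\{\beta,\beta^{2/3}m^{-1/6},1\})$, where $\beta=1/(\lambda m)$ is the usual bound on uniform stability. This cost vanishes exactly when $\lambda\gg m^{-5/4}$, whereas stability bounds need $\lambda\gg m^{-1}$. Replacing a radius $R\ge5$ by the best penalty costs $\Theta(\min\{R/\sqrt m,1\})$. The lower bounds use smooth kernels and distributions that depend on $m$ and on the given parameter.

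*Keywords:* Support vector machine; regularization parameter; algorithmic stability; sample error; lower bound.

AMS Subject Classification: 68Q32, 62H30, 62G05

## 1. Introduction

A support vector machine (SVM) can be regularized by adding a penalty $\lambda\|f\|_K^2$ to the empirical risk, or by imposing a constraint $\|f\|_K\le R$. The penalty controls the stability of the algorithm, and the constraint controls the complexity of the hypothesis space. Chang, Xu, Zou and Zhang [6] put both effects into one bound and derive the strategy $\lambda=1/(R\sqrt m)$ for kernels bounded by one. In their Remark 8 they support it by the equivalence of the two forms. That equivalence holds sample by sample, whereas the strategy fixes $\lambda$ before the sample is seen. We ask how much of the equivalence survives for such parameters. Three lines of earlier work bear on this question.

The first is Lagrange duality, developed for SVMs by Oneto, Ridella and Anguita [10]. It identifies the two solution paths. The multiplier attached to a fixed radius is random, so duality alone does not compare risks at fixed parameters.

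The second bounds each sample error separately, through Rademacher averages [1] or uniform stability [3]. The optimal form of the general stability bound is now known [8, 9]. However, the sample error of an SVM can itself have order $\min\{1,1/(\lambda m)\}$. Separate bounds therefore say nothing at the common choice $\lambda\asymp1/m$.

The third gives examples in which a constraint performs badly. Shalev-Shwartz, Shamir, Srebro and Sridharan [11] found convex problems where minimization over a ball fails and penalization succeeds. Vaškevičius and Zhivotovskiy [12] showed that constrained least squares can be suboptimal by a power of the dimension. These results concern other losses and a prescribed radius.

Here the competing form is allowed its best parameter. Let $T(\lambda)$ and $I(R)$ be the expected hinge risks of the penalized (Tikhonov) and constrained (Ivanov) SVM. Define the *conversion errors*

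$$\Delta_{\rm pen}(m,\lambda)=\sup_{K,\rho}\Big[\inf_{R\ge0}I(R)-T(\lambda)\Big],\qquad \Delta_{\rm con}(m,R)=\sup_{K,\rho}\Big[\inf_{\lambda>0}T(\lambda)-I(R)\Big],$$

where the suprema run over all kernels bounded by one and all distributions. For $m$ above a universal constant, $0<\lambda\le1/160$ and $R\ge5$, we prove

$$\Delta_{\rm pen}(m,\lambda)\asymp\min\Big\{\frac1{\lambda m},\ \frac1{\lambda^{2/3}m^{5/6}},\ 1\Big\},\qquad \Delta_{\rm con}(m,R)\asymp\min\Big\{\frac R{\sqrt m},\ 1\Big\}.\tag{1.1}$$

The first formula shows that the stability term can be improved polynomially, and by exactly how much. The second shows that, for $5\le R\le\sqrt m$, the strategy of [6] has optimal worst-case order even among strategies that know the distribution.

Section 2 collects notation and tools. Section 3 compares the sample errors of two SVMs without bounding either one. Sections 4 and 5 prove the upper and lower bounds in (1.1). Section 6 specializes them to two parameter strategies, and Section 7 concludes.

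## 2. Preliminaries

### 2.1. *Notation*

Let $\mathcal X$ be a compact metric space and $\rho$ a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. Let $K$ be a Mercer kernel with $K(x,x)\le1$. We write $\|\cdot\|$ for the norm of its reproducing kernel Hilbert space, so that $|f(x)|\le\|f\|$.

The sample $\mathbf z=(z_1,\dots,z_m)$ is i.i.d. from $\rho$, and $\rho_m$ is its empirical measure. The sample $\mathbf z^i$ is obtained by replacing $z_i$ with an independent copy $z_i'$. The *margin* of $f$ at $z=(x,y)$ is $yf(x)$. Writing $\rho\phi=\int\phi\,d\rho$, put

$$\ell(f,z)=(1-yf(x))_+,\qquad \mathcal E(f)=\rho\,\ell(f,\cdot),\qquad \mathcal E_m(f)=\rho_m\ell(f,\cdot).$$

The two machines are

$$f_{\mathbf z,\lambda}=\arg\min_f\{\mathcal E_m(f)+\lambda\|f\|^2\},\qquad g_{\mathbf z,R}=\arg\min_{\|f\|\le R}\mathcal E_m(f).\tag{2.1}$$

In the second problem we take the minimizer of least norm. Set

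$$T(\lambda)=\mathrm E\,\mathcal E(f_{\mathbf z,\lambda}),\qquad I(R)=\mathrm E\,\mathcal E(g_{\mathbf z,R}),\qquad \beta=\frac1{\lambda m}.$$

The $L^p$ norm of a random variable is $\|\cdot\|_p$. The constants $c,C,m_0$, and those implicit in $O(\cdot)$ and $\asymp$, are positive and universal.

### 2.2. *Main tools*

We use three standard results. The first follows from the Rademacher bound for kernel balls, contraction, and the bounded differences inequality.

**Lemma 1** [1, 2]. *Let $\varphi$ be $1$-Lipschitz, and let $z_1,\dots,z_n$ be i.i.d. from any distribution on $\mathcal Z$. Then*

$$\Big\|\sup_{\|h\|\le R}\Big|\sum_{i=1}^n\big(\varphi(y_ih(x_i))-\mathrm E\varphi(y_ih(x_i))\big)\Big|\Big\|_4\le CR\sqrt n.$$

**Lemma 2** [3]. *We have $\|f_{\mathbf z,\lambda}-f_{\mathbf z^i,\lambda}\|\le\beta$ and $\mathrm E[\mathcal E(f_{\mathbf z,\lambda})-\mathcal E_m(f_{\mathbf z,\lambda})]\le\beta$.*

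**Lemma 3** (Efron–Stein inequality [2]). *For square-integrable $F$, $\operatorname{Var}F(\mathbf z)\le\sum_i\mathrm E(F(\mathbf z^i)-F(\mathbf z))_+^2$.*

We also need the optimality conditions. A function $f$ equals $f_{\mathbf z,\lambda}$ if and only if, with $M=2\lambda m$, there are $\alpha_i\in[0,1]$ such that

$$Mf=\sum_i\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i=1\text{ if }y_if(x_i)<1,\qquad \alpha_i=0\text{ if }y_if(x_i)>1.\tag{2.2}$$

For $R>0$, the function $g_{\mathbf z,R}$ satisfies (2.2) with some $M\ge0$, and it has norm $R$ if $M>0$. Conversely, a function of norm $R$ that satisfies (2.2) with $M>0$ equals $g_{\mathbf z,R}$.

## 3. Bounds on Differences of Sample Errors

**Definition 1.** Let $\mathcal A$ be a measurable rule defined on samples of every finite size, which ignores their order. Suppose a set $U(\omega)\subset\mathcal Z$ is measurably attached to each output $\omega$. We call it a *free set* if $\mathcal A(\mathbf z,z)=\mathcal A(\mathbf z)$ whenever $z\in U(\mathcal A(\mathbf z))$ or $z\in U(\mathcal A(\mathbf z,z))$.

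Extend (2.1) to all sample sizes by keeping the weight $1/m$ on each point. Then both machines have the free set

$$U(f)=\{(x,y):yf(x)>1\}.$$

Indeed, adding a nonnegative loss that vanishes at the solution does not change the solution. If a sample point has margin above one, its loss vanishes in a neighborhood of the solution. After that point is deleted, the solution is still locally optimal, and locally of least norm among minimizers. By convexity both properties hold globally. It follows that a pair $(f,g)$ of machines has the free set $U(f)\cap U(g)$.

The counting identity in the next proof comes from the scenario theory of Campi and Garatti [4, 5].

**Lemma 4.** *Let $\mathcal A$ have a free set, and put $U=U(\mathcal A(\mathbf z))$. Let $\Phi$ be either the class $\{(yh(x))_+:\|h\|\le1\}$ or a single $[0,1]$-valued function determined by $\mathcal A(\mathbf z)$. Then*

$$\Big\|\sup_{\phi\in\Phi}|(\rho_m-\rho)(\phi1_U)|\Big\|_4\le\frac C{\sqrt m}.$$

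**Proof.** Put $S=\{i:z_i\notin U\}$, $N=m-|S|$ and $p=\rho(U)$. Call a sample *reduced* if none of its points lies in its own free set.

By Definition 1, $S=J$ holds exactly when the subsample $\mathbf z_J$ is reduced and all other points lie in $U(\mathcal A(\mathbf z_J))$. Hence, given $S$ and $\mathbf z_S$, the output is determined and the other $N$ points are i.i.d. from $\rho(\cdot\mid U)$. If $p=0$, then $N=0$ almost surely and the supremum vanishes. Otherwise,

$$(\rho_m-\rho)(\phi1_U)=\frac1m\sum_{i\notin S}\big(\phi(z_i)-\rho(\phi\mid U)\big)+\Big(\frac Nm-p\Big)\rho(\phi\mid U).$$

The first term is bounded by applying Lemma 1 conditionally, or Hoeffding's inequality for a single function. It remains to prove $\|N/m-p\|_4\le C/\sqrt m$.

Let $F_k$ be the law of $p$ for a sample of size $k$, restricted to the event that this sample is reduced. For a sample of size $n$, the joint law of $(|S|,p)$ is $\binom nkp^{n-k}F_k(dp)$. Its total mass is one for every $n$.

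Let $j=\lceil\sqrt m\rceil$. For $N=m-k$,

$$\frac{\binom{m+j}k}{\binom mk}\ge\Big(\frac m{N+j}\Big)^j,\qquad \frac{\binom{m-j}k}{\binom mk}\ge\Big(\frac{(N-j)_+}m\Big)^j.$$

Comparing the sizes $m\pm j$ with the size $m$ gives, with $0/0=0$,

$$\mathrm E\Big(\frac{mp}{N+j}\Big)^j\le1,\qquad \mathrm E\Big(\frac{(N-j)_+}{mp}\Big)^j\le1.$$

If $|N/m-p|>j/m+\tau$, one of these two ratios is at least $1+\tau$. For $0\le\tau\le1$ this event has probability at most $2(1+\tau)^{-j}\le2^{1-j\tau}$. Integrating gives $\|N/m-p\|_4\le j/m+C/j$. □

**Theorem 1.** *Let $f$ and $g$ be two of the machines (2.1), with deterministic parameters, trained on the same sample. Put $D=\|f-g\|$. Let $G_+$ and $G_-$ be the positive and negative parts of $G=\ell(g,\cdot)-\ell(f,\cdot)$, and set*

$$\Xi=|(\rho-\rho_m)G_+|+|(\rho-\rho_m)G_-|.$$

*Then*

$$\mathrm E\,\Xi\le\frac{C\|D\|_2}{\sqrt m},\qquad \mathrm E[D\,\Xi]\le\frac{C\|D\|_4^2}{\sqrt m}.$$

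**Proof.** Write $A=yf(x)-1$, $A'=yg(x)-1$ and $U=U(f)\cap U(g)$. Checking the four sign patterns of $(A,A')$ gives

$$G_+=\big((A-A')_+-A_+\big)(1-1_U).$$

Here $(A-A')_+=D\,(yh(x))_+$ for some $\|h\|\le1$. Outside $U$ we have $A_+\le D$, so

$$A_+(1-1_U)=\int_0^D\big(1_{\{A>\tau\}}-1_{\{A>\tau\}}1_U\big)\,d\tau.$$

Apply Lemma 1 to $(yh(x))_+$. Apply Lemma 4 for the pair $(f,g)$ to the two terms containing $1_U$. Apply Lemma 4 for $f$ alone to $1_{\{A>\tau\}}$, which is supported in $U(f)$. Treating $G_-$ symmetrically, we obtain

$$\Xi\le\int_0^DY_\tau\,d\tau,\qquad\text{where }Y_\tau\ge0\text{ and }\|Y_\tau\|_4\le C/\sqrt m\text{ for every }\tau>0.$$

By Hölder's inequality,

$$\mathrm E\,\Xi\le\frac C{\sqrt m}\int_0^\infty\Pr(D>\tau)^{3/4}d\tau,\qquad \mathrm E[D\,\Xi]\le\frac{C\|D\|_4}{\sqrt m}\int_0^\infty\Pr(D>\tau)^{1/2}d\tau.$$

Markov's inequality bounds the two integrals by $3\|D\|_2$ and $2\|D\|_4$. □

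**Remark 1.** Local Rademacher averages give bounds of this shape around a fixed function. In Theorem 1 both functions depend on the sample, and neither needs to generalize. For example, on the uniform distribution over sufficiently many orthonormal features, the sample error of $f_{\mathbf z,\lambda}$ is close to $\min\{1,\beta/2\}$ with high probability.

## 4. Upper Bounds on the Conversion Error

**Theorem 2.** *For every $K$, $\rho$, $m$ and $\lambda\ge m^{-5/4}$, there is a radius $R$, depending on these but not on the sample, such that*

$$|I(R)-T(\lambda)|\le C\min\{\beta,\ \beta^{2/3}m^{-1/6}\}.$$

**Proof.** Write $f=f_{\mathbf z,\lambda}$, $\hat s=\|f\|^2\le1/\lambda$ and $g_s=g_{\mathbf z,\sqrt s}$. For $s\ge0$ define

$$\Gamma(s)=\mathcal E_m(g_s)+\lambda s-\mathcal E_m(f)-\lambda\hat s,\qquad \bar\Gamma(s)=\mathrm E\,\Gamma(s).$$

Both functions are convex and continuous. We have $\Gamma(\hat s)=0$ and $|\Gamma(s)-\lambda s|\le1$. Strong convexity of the penalized objective gives

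$$\Gamma(s)\ge\lambda\|g_s-f\|^2.\tag{4.1}$$

*Step 1: reduction.* Since $\mathcal E_m(g_s)-\mathcal E_m(f)=\Gamma(s)+\lambda(\hat s-s)$, Theorem 1 and (4.1) yield

$$|I(\sqrt s)-T(\lambda)|\le\bar\Gamma(s)+\lambda|\mathrm E\hat s-s|+C\sqrt{\beta\,\bar\Gamma(s)}.\tag{4.2}$$

Let $f'$ be trained on an independent sample. By Jensen's inequality and Lemma 2,

$$\bar\Gamma(\mathrm E\hat s)\le\mathrm E\,\Gamma(\|f'\|^2)\le\mathrm E[\mathcal E_m(f')-\mathcal E_m(f)]\le\beta.$$

Thus $s=\mathrm E\hat s$ gives the bound $C\beta$. This settles the case $\beta\le m^{-1/2}$.

From now on assume $m^{-1/2}\le\beta\le m^{1/4}$, and put

$$\delta=(\beta/m)^{1/3},\qquad \varepsilon=\sqrt{\beta\delta}=\beta^{2/3}m^{-1/6}.$$

Then $\delta\le\varepsilon\le1$ and $\beta/\sqrt m=\varepsilon\delta$.

*Step 2: the variance of $\Gamma(s)$.* Fix $s$ and use the notation of Theorem 1 with $g=g_s$. Replace $z_i$ by $z_i'$. The constrained minimum changes by at most $(\ell(g,z_i')-\ell(g,z_i))/m$. With $f^i=f_{\mathbf z^i,\lambda}$, the penalized minimum changes by at least $(\ell(f^i,z_i')-\ell(f^i,z_i))/m$. By Lemma 2, $\Gamma(s)$ therefore increases by at most

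$$\big(G_+(z_i')+G_-(z_i)+2\beta\big)/m.$$

We have $G_\pm\le D$. Also $\rho_mG_\pm\le1$, because both empirical risks are at most $\mathcal E_m(0)=1$. Hence $\rho G_+\le1+\Xi$. Lemma 3 and Theorem 1 give

$$\operatorname{Var}\Gamma(s)\le\frac3m\,\mathrm E\big[\rho G_+^2+\rho_mG_-^2+4\beta^2\big]\le\frac Cm\Big(\|D\|_4+\frac{\|D\|_4^2}{\sqrt m}+\beta^2\Big).$$

Let $q=\|\Gamma(s)\|_2$. By (4.1), $\|D\|_4^2\le\beta mq$, so

$$q^2-\bar\Gamma(s)^2=\operatorname{Var}\Gamma(s)\le C\big(\delta^{3/2}q^{1/2}+\varepsilon\delta q+\varepsilon^2\delta^2\big).$$

If $\tau\ge\max\{\delta,\bar\Gamma(s)\}$, this inequality forces $q\le C\tau$. Consequently

$$\operatorname{Var}\Gamma(s)\le C\big(\delta^{3/2}\tau^{1/2}+\varepsilon\delta\tau\big).\tag{4.3}$$

*Step 3: locating $\hat s$.* We combine pointwise concentration with convexity, in the spirit of Chatterjee [7]. Let $s_0$ minimize $\bar\Gamma$, with minimum value $\mu$. Since $\lambda s_0-1\le\mu\le\bar\Gamma(0)\le1$, we have $s_0\le2/\lambda$.

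For $\tau\ge\max\{\delta,5\mu/4\}$, write $\{\bar\Gamma\le\tau\}=[s_-,s_+]$, and let $s_1$ be its midpoint. Let $\Omega_\tau$ be the event that $|\Gamma-\bar\Gamma|<\tau/20$ at each of $s_-,s_0,s_1,s_+$. By (4.3),

$$\Pr(\Omega_\tau^c)\le C\big((\delta/\tau)^{3/2}+\varepsilon\delta/\tau\big).\tag{4.4}$$

On $\Omega_\tau$ we have $\Gamma(s_0)<0.85\tau$ and $\Gamma(s_+)>0.95\tau$, so convexity gives $\hat s\le s_+$. Likewise $\hat s\ge s_-$, which is trivial if $s_-=0$. Thus $\bar\Gamma(\hat s)\le\tau$ on $\Omega_\tau$.

Suppose now that $5\mu/4\ge\delta$, and take $\tau=5\mu/4$. On $\Omega_\tau$, the point $2s_1-\hat s$ lies in $[s_-,s_+]$. Therefore

$$0.75\tau<\Gamma(s_1)\le\tfrac12\Gamma(\hat s)+\tfrac12\Gamma(2s_1-\hat s)\le0.525\tau,$$

which is impossible. So $\Omega_\tau$ is empty, and (4.4) forces $\tau\le C\delta$. In every case $\mu\le C\delta$. Hence there is a universal $C_1\ge1$ with $\mu\le C_1\delta$ such that, for all $\tau\ge C_1\delta$,

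$$\Pr(\bar\Gamma(\hat s)>\tau)\le C\big((\delta/\tau)^{3/2}+\varepsilon\delta/\tau\big).\tag{4.5}$$

*Step 4: choice of radius.* Let $\tau_1=C_1\delta/\varepsilon^2$. Set $\tilde s=\hat s$ if $\bar\Gamma(\hat s)\le\tau_1$, and $\tilde s=s_0$ otherwise. Choose $R^2=s=\mathrm E\tilde s$. By (4.5),

$$\lambda|\mathrm E\hat s-s|\le2\Pr(\bar\Gamma(\hat s)>\tau_1)\le C\varepsilon^3.$$

By Jensen's inequality and integration of (4.5),

$$\bar\Gamma(s)\le\mathrm E\min\{\bar\Gamma(\hat s),\tau_1\}\le C\delta\big(1+\varepsilon\ln(1/\varepsilon)\big)\le C\delta.$$

The right side of (4.2) is now at most $C\varepsilon$. □

Since $I(0)=1$, we also have $\Delta_{\rm pen}\le1$ for every $\lambda$. This completes the first upper bound in (1.1). The second is the standard stability argument with the parameter of [6], included for completeness.

**Proposition 1.** *If $R>0$ and $\lambda=1/(R\sqrt m)$, then $T(\lambda)\le I(R)+2R/\sqrt m$. Moreover, $\Delta_{\rm con}\le1$.*

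**Proof.** Lemma 2 gives

$$T(\lambda)\le\inf_{\|h\|\le R}\mathcal E(h)+\lambda R^2+\beta,$$

and the infimum is at most $I(R)$. Finally, $T(\lambda)\to1$ as $\lambda\to\infty$. □

## 5. Lower Bounds on the Conversion Error

### 5.1. *A common construction*

Fix parameters $B\ge1$, $\theta\in\{0,1\}$, $0<\varepsilon\le1$, $0<\gamma\le1/32$ and $0<\pi\le1/4$. Consider vectors $w=(b,v,t,u)$, where $u=(u_{\sigma j})$ is indexed by $\sigma=\pm1$ and $1\le j\le2m$. Give them the Hilbert norm

$$\|w\|^2=16B^2b^2+4v^2+4mt^2+4\sum_{\sigma,j}u_{\sigma j}^2.$$

The distribution is supported on the following points, each specified by its margin as a linear functional of $w$.

| Point | Margin | Probability |
|---|---|---|
| anchor | $b$ | $1/2$ |
| noise point $\sigma=\pm1$ | $-Bb+\sigma\theta v$ | $1/(16B)$ each |
| steering point | $\gamma t$ | $\pi$ |
| probe $(\sigma,j)$ | $b+\sigma(t-\varepsilon b)+u_{\sigma j}$ | $1/(64m)$ each |
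| null point | $0$ | the remainder |

All these functionals have norm at most one. To realize them by a kernel, let $\xi_l$ be their representing vectors. Take $C^\infty$ bumps $\chi_l:[0,1]\to[0,1]$ with disjoint supports and $\chi_l(x_l)=1$. The feature map $\sum_l\chi_l(x)\xi_l$ defines a $C^\infty$ kernel bounded by one. The points $(x_l,1)$ then have the stated margins.

Write $n_A,n_+,n_-,n_S$ for the sample counts of the anchor, the two noise points and the steering point. Set

$$w^*=(1,0,\varepsilon,0),\qquad r^*=\mathcal E(w^*),\qquad d(w)=|b-1|+|t-\varepsilon|.$$

The probes make the true risk sensitive to $t$. Their private coordinates $u_{\sigma j}$ hide this sensitivity from the empirical risk.

In coordinates, (2.2) reads

$$16B^2Mb=\sum_{\rm anchor}\alpha_i-B\sum_{\rm noise}\alpha_i+\sum_{\rm probes}(1-\sigma_i\varepsilon)\alpha_i,\tag{5.1}$$

$$4Mv=\theta\sum_{\rm noise}\sigma_i\alpha_i,\qquad 4Mu_{\sigma j}=\sum_{\text{probe }(\sigma,j)}\alpha_i,\tag{5.2}$$

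$$4M\Big(mt-\sum_{\sigma,j}\sigma u_{\sigma j}\Big)=\gamma\sum_{\rm steering}\alpha_i.\tag{5.3}$$

The sums of $\alpha_i$ run over sample points. The second part of (5.2) has been substituted into (5.3).

If $M>0$, at most $m$ of the $u_{\sigma j}$ are nonzero. A positive $\alpha_i$ requires margin at most one, so

$$0\le u_{\sigma j}\le\big(1-b-\sigma(t-\varepsilon b)\big)_+.\tag{5.4}$$

**Lemma 5.** *Let $w$ be the output of either machine, with any parameter, on any sample of size $m$.*

*(a) We have $\mathcal E(w)\ge r^*+d(w)/128$.*

*(b) Suppose $d(w)\le\eta\varepsilon$ with $\eta\le1/10$, and suppose $M>0$ or $n_S\ge1$. Then $M>0$, $0\le u_{\sigma j}\le2\eta\varepsilon$, and*

$$\gamma n_S=4Mm\varepsilon\,\omega\qquad\text{for some }\omega\text{ with }|\omega-1|\le3\eta.\tag{5.5}$$

**Proof.** (a) Relative to $w^*$, the anchor and the noise points contribute at least

$$\tfrac12(1-b)_++\tfrac18(b-1)\ge\tfrac18|b-1|.$$

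The steering point contributes at least $-|t-\varepsilon|/128$.

For each sign, at least half of the probes are absent from the sample. Their coordinates $u_{\sigma j}$ vanish by minimality of the norm. The probes therefore contribute at least

$$\tfrac1{64}(1-b+|t-\varepsilon b|)_+\ge\tfrac1{64}(|t-\varepsilon|-2|b-1|).$$

Adding the three estimates proves (a).

(b) Since $\gamma t<1$, the right side of (5.3) equals $\gamma n_S$. Thus $n_S\ge1$ implies $M>0$. By (5.4), $u_{\sigma j}\le2d(w)$. Substituting in (5.3) gives (5.5). □

### 5.2. *No radius matches the penalty*

**Theorem 3.** *Let $m\ge m_0$ and $0<\lambda\le1/160$. There are a $C^\infty$ kernel on $[0,1]$, bounded by one, and a finitely supported distribution such that*

$$\inf_{R\ge0}I(R)\ge T(\lambda)+c\min\{\beta,\ \beta^{2/3}m^{-1/6},\ 1\}.$$

**Proof.** Multiplying $K$ and $\lambda$ by the same factor changes neither $T(\lambda)$ nor $\inf_RI(R)$. The case $\lambda<m^{-5/4}$ therefore follows from the case $\lambda=m^{-5/4}$. Assume $\lambda\ge m^{-5/4}$, and choose

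$$h=\min\{\beta\sqrt m,\ \beta^{2/3}m^{1/3}\},\qquad B=\max\{1,h\},$$

$$\varepsilon=\frac h{1024\sqrt m},\qquad \gamma=\frac{32\varepsilon}\beta,\qquad \pi=\frac14,\qquad \theta=1.$$

Considering $\beta\le m^{-1/2}$ and $\beta>m^{-1/2}$ separately gives

$$h=\beta\sqrt{m/B},\qquad B\le\sqrt m,\qquad \varepsilon\le\frac\beta{1024},\qquad B^2\varepsilon\le h^2,\qquad \lambda B^2\le\max\{\lambda,m^{-1/4}\}.\tag{5.6}$$

In particular $\gamma\le1/32$, and $\lambda B^2\le1/160$ for large $m$.

*Step 1: the penalized machine.* Here $M=2/\beta$. Let $\Omega$ be the event that $n_A\ge2m/5$ and $m/20\le Bn_\pm\le m/10$. Chernoff bounds give $\Pr(\Omega^c)\le Ce^{-c\sqrt m}$.

First minimize the penalized objective with $b$ fixed at one. The minimizer satisfies (5.2)–(5.4). Put

$$t_0=\frac{4\varepsilon}m\sum_{\rm steering}\alpha_i\in[0,4\varepsilon].$$

Equation (5.3) becomes $m(t-t_0)=\sum\sigma u_{\sigma j}$. By (5.4), the right side is nonpositive if $t>\varepsilon$ and nonnegative if $t<\varepsilon$. Thus $t$ lies between $t_0$ and $\varepsilon$. It follows that $\gamma t<1$, so $t_0=4\varepsilon n_S/m$ and

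$$|t-\varepsilon|\le\varepsilon\,|4n_S/m-1|\le3\varepsilon.\tag{5.7}$$

Also $|v|\le1+B$. Otherwise the noise point with the sign of $v$ would have margin above one, contradicting (5.2).

We now check that (5.1) can be satisfied on $\Omega$.

- Its left side is $32\lambda mB^2\le m/5$.
- Its probe sum lies between $0$ and $2\cdot4Mm\cdot3\varepsilon\le m/20$.
- At least one noise type has margin below one, so $B\sum_{\rm noise}\alpha_i\in[m/20,m/5]$.

The anchor sum required by (5.1) is therefore in $[0,2m/5]\subset[0,n_A]$. It is attainable because the anchor has margin exactly one.

On $\Omega$, the restricted minimizer is thus $f_{\mathbf z,\lambda}$. Its risk is at most $r^*+|t-\varepsilon|$, since $|v|\le1+B$ and $u\ge0$. Off $\Omega$, its risk is at most $1+\lambda^{-1/2}\le1+m^{5/8}$. Using (5.7) and $\varepsilon\ge c/m$, we obtain for large $m$

$$T(\lambda)\le r^*+3\varepsilon/\sqrt m.\tag{5.8}$$

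*Step 2: the constrained machine.* Fix $R$, let $w=g_{\mathbf z,R}$, and put

$$Q=\frac{n_+-n_-}{\sqrt{m/(8B)}}.$$

This variable has mean zero and variance one. For a small universal $\eta$, suppose that

$$d(w)\le\eta\varepsilon,\qquad |4n_S/m-1|\le\eta,\qquad |Q|\le4.\tag{5.9}$$

Then $R>0$, and (5.5) gives $M=(2/\beta)(1+O(\eta))$. In particular $\|w\|=R$.

The noise point whose sign is opposite to that of $v$ has margin below one. Hence (5.2) gives $4M|v|\le|n_+-n_-|$, and (5.6) gives $|v|<1+B$ for small $\eta$. More precisely $|v|\le h/2\le Bb$, so both noise points have margin below one. Therefore

$$v=\frac{n_+-n_-}{4M}=8^{-3/2}hQ\,(1+O(\eta)).$$

By Lemma 5(b) and (5.6), the other coordinates contribute $16B^2+4m\varepsilon^2+O(\eta h^2)$ to $\|w\|^2$. Thus

$$Q^2=\frac{128\,(R^2-16B^2-4m\varepsilon^2)}{h^2}+O(\eta).$$

So (5.9) confines $|Q|$ to a deterministic interval of length $O(\sqrt\eta)$. The difference $n_+-n_-$ is a sum of i.i.d. centered variables bounded by one, with total variance at least $\sqrt m/8$. By the Berry–Esseen theorem, (5.9) has probability at most $C\sqrt\eta+Cm^{-1/4}$.

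Chebyshev's inequality handles the last two conditions in (5.9). We obtain

$$\Pr(d(w)\le\eta\varepsilon)\le C\sqrt\eta+Cm^{-1/4}+\frac1{16}+\frac3{\eta^2m}\le\frac12$$

for small $\eta$ and large $m$, uniformly in $R$. Lemma 5(a) gives $I(R)\ge r^*+\eta\varepsilon/256$. Comparison with (5.8) finishes the proof. □

**Remark 2.** By Lemma 5(a), no SVM solution has risk below $r^*$, even with a sample-dependent parameter. Measured from this level, the best fixed radius is worse than the given penalty by a factor of at least $c\sqrt m$. At $\lambda=m^{-1/2}$, the two excesses are $O(1/m)$ and $\Omega(1/\sqrt m)$, and $\|w^*\|=O(1)$.

### 5.3. *No penalty matches the radius*

**Theorem 4.** *Let $m\ge m_0$ and $R\ge5$. There are a $C^\infty$ kernel on $[0,1]$, bounded by one, and a finitely supported distribution such that*

$$\inf_{\lambda>0}T(\lambda)\ge I(R)+c\min\{R/\sqrt m,\ 1\}.$$

**Proof.** Scaling the kernel down reduces the case $R>\sqrt m$ to $R=\sqrt m$. Assume $R\le\sqrt m$. Choose $B=1$, $\theta=0$, $\gamma=1/32$ and $\pi=k/m$, where $k$ is a large universal integer. Define $\varepsilon$ by

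$$R^2=16+4m\varepsilon^2.$$

Then $\|w^*\|=R$ and $R/(4\sqrt m)\le\varepsilon\le1/2$.

*Step 1: the constrained machine.* Suppose that $n_S\ge1$, $n_A\ge2m/5$ and $n_++n_-\le m/5$. Take $M=\gamma n_S/(4m\varepsilon)>0$. Set $\alpha_i=0$ on probes, and $\alpha_i=1$ on noise, steering and null points. Give the anchors total weight $16M+n_++n_-$. This is feasible because $16M\le\sqrt m/8$.

Equations (5.1)–(5.3) then hold at $w^*$, so $g_{\mathbf z,R}=w^*$. The excluded event has probability at most $e^{-k}+Ce^{-cm}$. On every sample,

$$\mathcal E(g_{\mathbf z,R})-r^*\le2\sup_{\|f\|\le R}|\mathcal E(f)-\mathcal E_m(f)|.$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$I(R)\le r^*+C\varepsilon\,(e^{-k}+e^{-cm})^{1/2}.\tag{5.10}$$

*Step 2: the penalized machine.* Fix $\lambda$, so that $M$ is deterministic, and let $\eta=1/(100k)$. If $d(f_{\mathbf z,\lambda})\le\eta\varepsilon$, then (5.5) places $n_S$ in an interval $[(1-3\eta)n_0,(1+3\eta)n_0]$ with $n_0$ deterministic.

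This interval contains at most one integer in $[0,2k]$. For large $m$, each value of $n_S\sim{\rm Bin}(m,k/m)$ has probability at most $C/\sqrt k$. Also $\Pr(n_S>2k)\le1/k$. For large $k$, the event $d(f_{\mathbf z,\lambda})\le\eta\varepsilon$ therefore has probability at most $1/2$. Lemma 5(a) gives

$$T(\lambda)\ge r^*+\frac{\varepsilon}{25600\,k}\qquad\text{for every }\lambda.$$

Choose $k$, and then $m_0$, so that this excess is at least twice the excess in (5.10). □

Theorems 2–4 and Proposition 1 together prove (1.1).

## 6. Specialization to Parameter Strategies

**Example 1 (The strategy of [6]).** Let $5\le R\le\sqrt m$ and $\lambda=1/(R\sqrt m)$. For large $m$, (1.1) gives

$$\Delta_{\rm con}(m,R)\asymp\frac R{\sqrt m},\qquad \Delta_{\rm pen}(m,\lambda)\asymp\frac{R^{2/3}}{\sqrt m}.$$

With $R=m^\xi$ and $0<\xi<1/2$, the first quantity has the exponent $1/2-\xi$ that appears in Proposition 3 of [6]. No deterministic choice of $\lambda$ improves this order uniformly over kernels and distributions. This remains true when the benchmark is only the risk actually attained by the constrained machine. The opposite conversion is cheaper by the factor $R^{1/3}$.

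**Example 2 (The soft margin constant).** The objective $\frac12\|f\|^2+C_0\sum_i\ell(f,z_i)$ corresponds to $\beta=2C_0$. For $C_0\ge1$ and large $m$,

$$\Delta_{\rm pen}\asymp\min\{C_0^{2/3}m^{-1/6},\ 1\}.$$

For fixed $C_0$, the sample error need not tend to zero. Nevertheless, some fixed radius reproduces the expected risk to within $O(m^{-1/6})$, and this exponent is optimal. The conversion error tends to zero if and only if $C_0=o(m^{1/4})$.

## 7. Conclusion

For parameters fixed before sampling, neither form of the SVM dominates the other. We have found the worst-case cost of each replacement up to universal constants, for large $m$, $\lambda\le1/160$ and $R\ge5$. From constraint to penalty, the cost is the full complexity term $\min\{R/\sqrt m,1\}$. From penalty to constraint, it is polynomially smaller than the stability term once $\lambda$ is polynomially below $m^{-1/2}$, and it vanishes exactly when $\lambda\gg m^{-5/4}$.

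Theorem 1 relies on the structure of the hinge loss, and we have not determined the conversion errors for regularization networks. Our examples use kernels of rank $O(m)$ that vary with $m$. The corresponding orders for one fixed kernel, such as the Gaussian kernel, are also left open.
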